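# Learning Bounds for Importance Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Importance weighting corrects a mismatch between training and test distributions by means of their density ratio. We show that the values of this ratio are nearly superfluous: it is enough to know which of two points has the larger weight. Consider any supervised problem with a bounded loss, arbitrary labels, $m$ training points, no target data, and weights with second moment at most $D$. A learner that only compares weights attains, up to a universal constant, the minimax excess risk of learners that know them, plus a term of order $\sqrt{D\log(2m/D)/m}$. This term is independent of the hypothesis set and is necessary for every non-trivial classification problem. In VC dimension $d$, the sample complexity is thus $\Theta(D(d+\log\frac1\epsilon)/\epsilon^2)$ with comparisons and $\Theta(Dd/\epsilon^2)$ with exact weights. For $d\ge\log m$, comparisons are minimax optimal for every distribution of the weights, even with infinite variance. We also prove that $m/D$ is, up to constants, the exact effective sample size of importance weighting for every hypothesis set.

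## 1 Introduction

Training data are often selected by a mechanism whose direction is known and whose strength is not. A lender knows that applicants with low credit scores are under-represented in its records, but may not know the approval probabilities. An engineer may expect test inputs to be more dispersed than training inputs without knowing by how much. In such cases the ratio $w=dP/dQ$ of the target distribution to the source distribution is an unknown monotone function of an observed score.

The standard correction multiplies each training loss by $w$ [19]. Cortes, Mansour and Mohri [4] gave guarantees for this method with unbounded weights, in terms of their second moment $d_2(P\|Q)$. They also examined capped, quantile-averaged and normalized weights, and called for a systematic study of such alternatives and of the estimation of $d_2(P\|Q)$. These alternatives change the values of $w$ in different ways, but all respect its order. This paper determines how much is lost when only the order is available.

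The loss might seem total. Take two inputs of source probabilities $1/3$ and $2/3$, labeled $+1$ and $-1$, and let $H$ consist of the two constant classifiers. The weights $(1.2,0.9)$ and $(1.8,0.6)$ have the same order, yet the best hypothesis differs between them. Neither the target risk nor its minimizer can be identified, and any learner returning a member of $H$ has excess risk at least $0.1$ in one of the two cases.

The obstacle disappears if the learner may use different hypotheses at different ranks. Let $M(m,D)$ be the minimax excess risk with known weights of second moment at most $D$, and let $M_{\rm rank}(m,D)$ be its counterpart with comparisons only. Our main result, Theorem 3, states that for every learning problem

$$M(m,D)\;\le\;M_{\rm rank}(m,D)\;\le\;C\left[M(m,D)+\sqrt{\frac{D\log(2m/D)}{m}}\right],$$

and that the right-hand side is the correct order for classification. The proof is a reduction with polynomially many calls to a weighted learner. When that learner is weighted empirical risk minimization, the resulting algorithm has no parameter and needs no estimate of any divergence.

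The bounds of [4] have been refined in several ways [3, 6], and much work addresses the estimation of $w$ from target samples; see for example [15]. Weights can be dispensed with in certain well-specified models [9, 16]. Here the labels are arbitrary and there are no target samples.

The closest earlier work concerns multi-group learning [18, 20, 5] and universal adaptability [12], where one predictor serves many subpopulations. Applying the guarantees of [20] to the sets $\{w>t\}$ and integrating over $t$ already gives a comparison-based bound of order $\sqrt{Dd/m}\,\log m$ for VC classes. Treating the level sets separately multiplies the complexity of $H$ by logarithmic factors. We learn them jointly, through a chain of nonnegative weight functions. This makes the cost additive and optimal, and permits a comparison with the best weighted learner for an arbitrary problem. As in [20], the predictors are combined using sleeping experts [7, 2, 8].

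Section 2 introduces the definitions. Section 3 analyzes the case of known weights, which is our benchmark. Section 4 presents the algorithm and the main results. Section 5 relates them to other reweightings and to imperfect rankings. The aggregation lemma and the remaining proofs are in the Appendix.

## 2 Preliminaries

A *learning problem* consists of an input space $X$, a label set $Y$, a set of predictions $Y'$, a loss $L\colon Y'\times X\times Y\to[0,1]$, and a set $H$ of functions from $X$ to $Y'$. An example is a triple $z=(x,s,y)$ drawn from an arbitrary distribution $Q$. The real *score* $s$ is part of the input, at training and at test time. It may be a function of $x$, or an additional feature that the members of $H$ ignore.

A *predictor* $g$ is a possibly randomized function of the input, not necessarily in $H$. We write $L_g(z)$ for its expected loss on $z$. Throughout, $C$ denotes a universal constant whose value may change. We assume that suprema are measurable and that empirical minimizers exist.

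### 2.1 Weights and Rényi divergences

The weight $w\ge0$ is a function of the input, and the target distribution is $P=wQ$. We write $Qf$ for $\mathrm E_{z\sim Q}[f(z)]$. The target risk is $R(g)=Q(wL_g)$, and its weighted empirical version is $\widehat R_w(g)=\frac1m\sum_{i=1}^m w(z_i)L_g(z_i)$. The exponentiated Rényi divergence is $d_\alpha(P\|Q)=(Qw^\alpha)^{1/(\alpha-1)}$.

For $v\ge 0$ and $\gamma>0$, define

$$V(v,\gamma)=\inf_u\ Q|v-u|+\gamma\sqrt{Qu^2}.$$

This is the bias-variance objective of [4, Eq. (11)], minimized over all functions $u$. For $c>0$, let $\psi_c$ be the convex function $\psi_c(t)=\min(t,c)^2/(2c)+(t-c)_+$, and set

$$\Psi_c(v)=Q\psi_c(v)=\int_0^\infty\min(t/c,1)\,Q(v>t)\,dt. \tag{1}$$

In particular, $\Psi_c\le\Psi_{c'}\le(c/c')\Psi_c$ whenever $c'\le c$.

**Lemma 1.** *We have $V(v,\gamma)=\inf_{c>0}[\Psi_c(v)+\gamma^2c/2]$, and the infimum defining $V$ can be restricted to $u=\min(v,c)$. For $\alpha\in(1,2]$, $V(w,\gamma)\le\frac32\,(\gamma^2d_\alpha(P\|Q))^{1-1/\alpha}$.*

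*Proof.* Write $\gamma\sqrt{Qu^2}=\inf_c[Qu^2/(2c)+\gamma^2c/2]$. Pointwise, $|v-u|+u^2/(2c)$ is minimized by $u=\min(v,c)$, with value $\psi_c(v)$. For the last claim, use $\psi_c(t)\le t^\alpha c^{1-\alpha}$ with $c=d_\alpha^{1-1/\alpha}\gamma^{-2/\alpha}$. □

### 2.2 Weighted learners and ranking learners

For a function $v$ and predictors $g,h$, let

$$\mathcal E_v(g,h)=Q\big[v\,(L_g-L_h)\big].$$

This quantity is linear in $v$ and bounded in absolute value by $Q|v|$. For $v=w$ it equals $R(g)-R(h)$.

A *weighted learner* receives $m$ independent triples $(x,w,y)$ and returns a predictor $\widehat g$ that may use $(x,w)$. We define

$$M(m,D)=\inf_{\text{learner}}\ \sup_{Qw\le1,\ Qw^2\le D}\ \sup_{h\in H}\ \mathrm E\,\mathcal E_w(\widehat g,h),$$

where the first supremum is over joint laws of $(x,w,y)$. Allowing $Qw<1$ corresponds to a target that puts its remaining mass on examples where all predictions have the same loss. Our lower bounds for classification use $Qw=1$.

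A *ranking learner* faces weights $w=\varphi(s)$ for an unknown non-decreasing function $\varphi$. It receives the pairs $(x,y)$ and may compare the scores of any two points, including the test point. It has no other access to $s$, $w$ or $P$. The quantity $M_{\rm rank}(m,D)$ is defined like $M(m,D)$, with the infimum over ranking learners and the supremum over $Q$ and $\varphi$. Taking $s=w$ shows that $M\le M_{\rm rank}$.

For $1\le D\le m$, we write $m_D=\lfloor m/D\rfloor$.

**Lemma 2.** *If $m\ge3$ and $n=\lfloor m/3\rfloor$, then $M(n,D)\le10\,M(m,D)+2/n$.*

*Proof.* Form $m$ examples independently. Each is a fresh draw from $Q$ with probability $1/10$, and otherwise a fixed example of weight zero. This mixture satisfies the moment constraints and divides $\mathcal E_w$ by $10$. The number of draws from $Q$ has mean and variance at most $m/10\le n/2$. By Chebyshev's inequality it exceeds $n$ with probability at most $2/n$. In that event, return any predictor. □

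## 3 Learning Guarantees - Known Weights

The ratio $m/d_2(P\|Q)$ is the effective sample size of Kong [13], which is motivated by the variance of a single average. We first show that it is exact uniformly over any hypothesis set. Let

$$\mathfrak R(k)=\sup_{z_1,\dots,z_k}\ \mathrm E\sup_{h\in H}\Big|\frac1k\sum_{i=1}^k\sigma_iL_h(z_i)\Big|$$

be the distribution-free Rademacher complexity, where the $\sigma_i$ are independent uniform signs.

**Theorem 1** (effective sample size). *Let $1\le D\le m$. If $Qw\le1$ and $Qw^2\le D$, then*

$$\mathrm E\sup_{h\in H}|R(h)-\widehat R_w(h)|\le22\,\mathfrak R(m_D).$$

*If $D\ge2$, there are distributions with $d_2(P\|Q)=D$ for which the left-hand side is at least $\mathfrak R(m_D)/12$.*

The usual multiplier inequalities require more than a second moment [14, 10]. We avoid this by replacing a heavy point with a number of copies proportional to its squared weight. The idea comes from Pisier's proof that equal-norm type 2 implies type 2; see [11].

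*Proof.* The function $\phi(k)=k\,\mathfrak R(k)$, with $\phi(0)=0$, is non-decreasing and subadditive. Thus $\phi(k)\le(1+k/m_D)\phi(m_D)$.

Condition on the sample and write $w_i=w(z_i)$. If $w_i\le D$, let $k_i$ be a Bernoulli variable of mean $w_i/D$. Otherwise let $k_i=\lceil3w_i^2/D^2\rceil\le4w_i^2/D^2$. Let $T_i$ be a sum of $k_i$ independent signs, with all choices independent across $i$.

By Hölder's inequality and the fourth moment, a sum of $k$ signs has mean absolute value at least $\sqrt{k/3}$. Hence $\mathrm E|T_i|\ge w_i/D$ in both cases. The $T_i$ are symmetric, so the contraction principle and Jensen's inequality give

$$\mathrm E\sup_h\Big|\sum_i\sigma_iw_iL_h(z_i)\Big|\le D\,\mathrm E\sup_h\Big|\sum_iT_iL_h(z_i)\Big|\le D\,\mathrm E\,\phi\Big(\sum_ik_i\Big).$$

Averaging over the sample gives $\mathrm E\sum_ik_i\le5m/D\le10m_D$. The right-hand side therefore has mean at most $11D\phi(m_D)\le11m\,\mathfrak R(m_D)$. Symmetrization yields the upper bound.

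For the lower bound, draw $z$ uniformly from a list of $m_D$ points nearly attaining $\mathfrak R(m_D)$. Let $w=D\xi$, where $\xi$ is an independent Bernoulli variable of mean $1/D$. With primes denoting an independent sample, the expected deviation is at least

$$\frac D{2m}\,\mathrm E\sup_h\Big|\sum_i\sigma_i\big(\xi_iL_h(z_i)-\xi_i'L_h(z_i')\big)\Big|.$$

For each entry of the list, keep one term in which that entry was drawn with $\xi_i=1$ and $\xi_i'=0$, if such a term exists. Deleting the other terms cannot increase the expectation. Each entry is kept with the same probability, which is at least $1-e^{-1/2}>1/3$. Jensen's inequality gives the lower bound $D\phi(m_D)/(6m)\ge\mathfrak R(m_D)/12$. □

**Corollary 1.** *If $\{L_h\colon h\in H\}$ has pseudo-dimension at most $p\ge1$, then for every integrable $w\ge0$,*

$$\mathrm E\sup_{h\in H}|R(h)-\widehat R_w(h)|\le C\,V\big(w,\sqrt{p/m}\big).$$

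*Proof.* Let $u=\min(w,c)$. The part $w-u$ contributes at most $2Q|w-u|$. It is standard that $\mathfrak R(k)\le C\sqrt{p/k}$ [21, Sections 2.6 and 2.14]. If $D=Qu^2/(Qu)^2\le m$, Theorem 1 applied to $u/Qu$ bounds the contribution of $u$ by $C\sqrt{p\,Qu^2/m}$. Otherwise that contribution is at most $2Qu\le2\sqrt{Qu^2/m}$. □

For classification, this rate is optimal for each distribution of the weights. The proof, in Appendix B, is a standard use of Assouad's method. A related result for a single mean appears in [17].

**Proposition 1** (Lower bound). *Consider binary classification with the zero-one loss and VC dimension $d\ge1$. Fix any law for $w$ with mean one. For every weighted learner, there is a distribution $Q$ giving $w$ this law such that*

$$\mathrm E\,R(\widehat g)-\inf_{h\in H}R(h)\ge\tfrac1{14}\,V\big(w,\sqrt{d/m}\big).$$

If $w$ equals $D$ with probability $1/D$ and zero otherwise, then $V(w,\gamma)=\min(1,\gamma\sqrt D)$. Hence $M(m,D)$ is of order $\min(1,\sqrt{Dd/m})$ for VC classes.

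Some problems are learnable without uniform convergence. For these, $M(m,D)$ is still nearly determined by the ordinary learning curve. Let $\varepsilon(k)$, for $k\ge0$, be the positive part of the minimax excess risk from $k$ examples without any shift, and set

$$\varepsilon^*(N)=\max_{0\le k<N}\varepsilon(k)\sqrt{(k+1)/N}.$$

**Theorem 2** (arbitrary problems). *For every learning problem and $1\le D\le m$,*

$$\tfrac14\big(\varepsilon^*(m_D)-m_D^{-1/2}\big)\le M(m,D)\le6\sqrt{\log_2(2m_D)}\;\varepsilon^*(m_D).$$

*The logarithmic factor cannot be improved in general.*

The proof is in Appendix C.

## 4 Learning Guarantees - Ranked Weights

### 4.1 Main results

**Theorem 3.** *For every learning problem and $1\le D\le m$,*

$$M_{\rm rank}(m,D)\le C\,M(m,D)+C\sqrt{\frac{D\log(2m/D)}m}. \tag{2}$$

*Suppose that the loss is a metric on $Y=Y'$ and that two hypotheses make predictions at distance $\Delta>0$ on some input. Then, for $D\ge2$ and $m\ge81D$,*

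$$M_{\rm rank}(m,D)\ge\frac12M(m,D)+\frac{\Delta}{C}\sqrt{\frac{D\log(2m/D)}m}. \tag{3}$$

For the zero-one loss with any label set, $\Delta=1$ as soon as $H$ has two members, so the bounds match. The additive term in (3) persists even if $w$ is known at every point to within a factor of two. Combining Theorem 3 with Section 3 gives the following.

**Corollary 2.** *Consider binary classification with VC dimension $d\ge1$. For $D\ge2$ and $\epsilon$ below a universal constant, the sample size needed for expected excess risk $\epsilon$ is $\Theta(Dd/\epsilon^2)$ for weighted learners and $\Theta(D(d+\log\frac1\epsilon)/\epsilon^2)$ for ranking learners.*

The next result concerns a single algorithm, which receives no bound on the weights. Its output does not depend on $\varphi$, so the same predictor has the stated guarantee for every target compatible with the ranking.

**Theorem 4.** *Let $m\ge 3$, and run the algorithm of Section 4.2 with weighted empirical risk minimization as the base learner. For every $Q$ and every $w=\varphi(s)$ with $\varphi$ non-decreasing and $Qw=1$, the following hold.*

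*(a) If $D=d_2(P\|Q)\le m$, then*

$$\mathrm E\,R(\widehat g)-\inf_{h\in H}R(h)\le C\,\mathfrak R(m_D)+C\sqrt{D\log(2m/D)/m}.$$

*(b) If $\{L_h\colon h\in H\}$ has pseudo-dimension at most $p\ge1$, then, with no further moment assumption,*

$$\mathrm E\,R(\widehat g)-\inf_{h\in H}R(h)\le C\,V\big(w,\sqrt{(p+\log m)/m}\big).$$

By Proposition 1, when the VC dimension is at least $\log m$, part (b) is minimax optimal for each law of $w$, even among learners that know $w$ exactly.

For an illustration, take the Gaussian example of [4], with $Q=N(0,\sigma_Q^2)$, $P=N(0,\sigma_P^2)$ and $\sigma_P\ge\sigma_Q$. The score $|x|$ ranks the weights for every such $\sigma_P$, and $d_\alpha$ is finite when $1-1/\alpha<\sigma_Q^2/\sigma_P^2$. By part (b) and Lemma 1, one predictor has excess risk at most $m^{-\min(1/2,\,\sigma_Q^2/\sigma_P^2)+o(1)}$ for each of these targets.

### 4.2 Algorithm

We construct a fixed dictionary of polynomially many weight functions of the rank. Every monotone weight will be close to an average of sums of dictionary elements, with terms of geometrically decreasing size. The terms must be nonnegative, since a learner bounds $\mathcal E_v$ only from above.

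Let $A$ be a weighted learner, $n=\lfloor m/3\rfloor\ge1$ and $\bar J=\lceil\log_2n\rceil+1$. Take disjoint subsamples $S_1,S_2,S_3$ of sizes $n-1$, $n$ and $n$. Ties between scores are broken by independent uniform variables, which we regard as part of each example.

**Cells.** Let $\kappa(z)\in\{1,\dots,n\}$ be one plus the number of points of $S_1$ scoring higher than $z$. The $n$ level sets of $\kappa$ are the *cells*.

**Dictionary.** Write an integer $N\ge1$ in binary as $N=\sum_{j=0}^e\beta_j2^{e-j}$ with $\beta_0=1$. Cut $\{1,\dots,N\}$ into consecutive intervals $I_0(N),\dots,I_e(N)$ of lengths $\beta_j2^{e-j}$. Set $I_j(N)=\emptyset$ if $j>e$ or $N=0$. Then $|I_j(N)|\le2^{-j}N$, and $I_j(N)$ is determined by $e$ and $\beta_1,\dots,\beta_j$.

For an integer $K\ge0$, define

$$\theta=n2^{-K},\qquad b_0=0,\qquad b_k=2^{k-1}\theta\ \ (k\ge1),\qquad a_k=b_{k+1}-b_k,$$

so that $b_{K+1}=n$. Given integers $n\ge N_0\ge\dots\ge N_K\ge0$ and $0\le l\le j$, let

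$$v_{j,l}(z)=\sum_{\substack{0\le k\le K\\ k\equiv l\ (\mathrm{mod}\ j+1)}}a_k\,1\{\kappa(z)\in I_j(N_k)\}. \tag{4}$$

For $1\le J\le\bar J$, let $\mathcal V_J$ be the set of all functions (4) with $K<J$, $j<J$ and $N_0<2^J$.

**Lemma 3.** $|\mathcal V_J|\le2^{6J}$.

*Proof.* There are at most $J^3\le4^J$ choices of $(K,j,l)$. The binary lengths of $N_0,\dots,N_K$ form a non-increasing sequence in $\{0,\dots,J\}$, which leaves $\binom{K+1+J}{J}\le4^J$ choices. The sum (4) has at most $J/(j+1)+1$ terms, each specified by $j$ further bits. These amount to at most $2J$ bits. □

**Experts.** Create one expert for each tuple $(J,v,i,\nu)$ with $1\le J\le\bar J$, $v\in\mathcal V_J$, and integers $|i|\le2\bar J$ and $0\le\nu\le2\bar J$. It has:

- the weight function $v$ and the cap $n2^{-\nu}$;
- the predictor $g_{v,i}$ returned by $A$ on $S_2$ with weights $2^{-i}v$;
- the prior mass $2^{-(7J+|i|+\nu+3)}$.

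By Lemma 3, the prior masses sum to at most one.

**Output.** The algorithm returns the predictor $\widehat g$ obtained from $S_3$ by the following lemma, which is proved in Appendix A.

**Lemma 4** (aggregation). *Suppose finitely many experts $e$ have nonnegative functions $v_e$ of the input, caps $c_e>0$, predictors $g_e$, and priors $\pi_e>0$ with $\sum_e\pi_e\le1$. From $n$ independent examples one can compute a predictor $\widehat g$ such that, for every $e$,*

$$\mathrm E\,\mathcal E_{v_e}(\widehat g,g_e)\le\Psi_{c_e}(v_e)+\frac{2c_e\log(1/\pi_e)}n.$$

The algorithm uses the scores only through $\kappa$, so it is a ranking learner. It makes $O(m^6\log m)$ calls to $A$.

### 4.3 Analysis

Fix $w=\varphi(s)$ with $Qw\le1$, and let $G(t)=Q(w>t)$. Note that $tG(t)<1$ for every $t>0$. Fix integers $0\le\nu_0\le K\le\lceil\log_2n\rceil$, and set

$$\theta=n2^{-K},\qquad c=n2^{-\nu_0},\qquad B=\Psi_c(w)+\frac\theta c+\frac{c(K+1)}n.$$

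These parameters appear only in the analysis. We first replace $w$ by a function that is constant on cells,

$$\widetilde w(z)=\int_0^\infty1\{\kappa(z)\le\lfloor nG(t)\rfloor\}\,dt.$$

**Lemma 5.** $\mathrm E\,Q|w-\widetilde w|\le2B$.

*Proof.* Let $r(z)$ be the probability that a fresh example scores higher than $z$, after tie-breaking. Then $r$ is uniform on $[0,1]$, and $\{w>t\}=\{r<G(t)\}$ up to a null set. Let $r_{(1)}<\dots<r_{(n-1)}$ be its values on $S_1$, with $r_{(0)}=0$ and $r_{(n)}=1$. Up to a null set, $\{\kappa\le N\}=\{r<r_{(N)}\}$.

The variable $r_{(N)}$ has mean $N/n$ and variance at most $N/n^2$. For $N=\lfloor nG(t)\rfloor$, treating $G(t)<1/n$ and $G(t)\ge1/n$ separately gives

$$\mathrm E|r_{(N)}-G(t)|\le2\min\big(G(t),\sqrt{G(t)/n}\big).$$

The integral of this bound over $t$ dominates $\mathrm E\,Q|w-\widetilde w|$. On $(c,\infty)$, bound the integrand by $2G(t)$. On $(0,c]$, use

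$$2\sqrt{G(t)/n}\le\frac{\max(t,\theta)\,G(t)}c+\frac c{n\max(t,\theta)}.$$

By (1) and $\int G\le1$, the integral is at most $2\Psi_c(w)+\theta/c+c(1+\log(c/\theta))/n\le2B$. □

Next, let $U$ be uniform on $(0,1)$ and independent of everything else. Set

$$N_k=\lfloor nG(b_k+Ua_k)\rfloor\quad(0\le k\le K),\qquad J=\min\{K+\lceil\log_2(1/U)\rceil,\ \bar J\}.$$

From now on, $v_{j,l}$ denotes the function (4) for this sequence.

**Lemma 6** (decomposition). *The function $v_{j,l}$ belongs to $\mathcal V_J$ for $j<J$ and vanishes for $j\ge J$. Moreover, $\mathrm EJ\le K+2$ and*

$$\widetilde w=\mathrm E_U\sum_{j\ge0}\sum_{l=0}^jv_{j,l}. \tag{5}$$

*With expectations taken over $S_1$ and $U$,*

$$\mathrm E\,Qv_{j,l}\le2^{1-j},\qquad\mathrm E\,Qv_{j,l}^2\le2^{-j}(\theta+2Qw^2),\qquad\mathrm E\,\Psi_c(v_{j,l})\le2^{1-j}B. \tag{6}$$

*Proof.* The sequence $(N_k)$ is non-increasing, and $K<J$. Also $N_0<n/(U\theta)=2^K/U$ and $N_0\le n<2^{\bar J}$, so $N_0<2^J$. This proves the first claim. The bound on $\mathrm EJ$ follows from $\mathrm E\lceil\log_2(1/U)\rceil=2$.

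The integrand defining $\widetilde w$ vanishes for $t\ge n=b_{K+1}$. Splitting the integral at the points $b_k$ gives $\widetilde w=\mathrm E_U\sum_ka_k1\{\kappa\le N_k\}$. Identity (5) follows because the intervals $I_j(N_k)$ partition $\{1,\dots,N_k\}$.

If $k$ is the largest index contributing to (4) at $z$, then $v_{j,l}(z)\le b_{k+1}$. Hence, for any non-decreasing $F$ with $F(0)=0$,

$$F(v_{j,l})\le\sum_{k=0}^KF(b_{k+1})\,1\{\kappa\in I_j(N_k)\}.$$

Each cell has expected mass $1/n$, and $|I_j(N_k)|\le2^{-j}nG(b_k+Ua_k)$. Therefore

$$\mathrm E\,QF(v_{j,l})\le2^{-j}\sum_{k=0}^K\frac{F(b_{k+1})}{a_k}\int_{b_k}^{b_{k+1}}G(t)\,dt.$$

Take $F(t)$ to be $t$, $t^2$ and $\psi_c(t)$ in turn. For $k=0$, the ratio $F(b_{k+1})/a_k$ equals $1$, $\theta$ and $\theta/(2c)$. For $k\ge1$ and $t\ge b_k$, it is at most $2$, $4t$ and $2\min(t/c,1)$. Integrating gives (6). □

The cost of aggregating all the terms of (5) is a constant multiple of $B$.

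**Proposition 2.** *Let $i_{j,l}$ be integers depending on $S_1$ and $U$, with $|i_{j,l}|\le2\bar J$ and $\mathrm E|i_{j,l}|\le j+6$. Write $g_{j,l}=g_{v_{j,l},\,i_{j,l}}$. Then, for every $h\in H$,*

$$\mathrm E\,\mathcal E_w(\widehat g,h)\le CB+\mathrm E\sum_{j<J}\sum_{l=0}^j\mathcal E_{v_{j,l}}(g_{j,l},h).$$

*Proof.* By Lemma 5, identity (5) and linearity,

$$\mathrm E\,\mathcal E_w(\widehat g,h)\le2B+\mathrm E\sum_{j<J}\sum_{l=0}^j\Big[\mathcal E_{v_{j,l}}(\widehat g,g_{j,l})+\mathcal E_{v_{j,l}}(g_{j,l},h)\Big].$$

Condition on $S_1$, $U$ and the trained experts. For $j<J$, apply Lemma 4 to the expert $(J,v_{j,l},i_{j,l},\nu)$ with $\nu=\nu_0+\lfloor j/2\rfloor\le2J$. Its cap is $c_j=c\,2^{-\lfloor j/2\rfloor}$, and its prior satisfies $\log(1/\pi)\le12J+|i_{j,l}|$. By (1) and (6),

$$\mathrm E\,\Psi_{c_j}(v_{j,l})\le2^{1-j/2}B. \tag{7}$$

The first term in brackets thus contributes, in expectation, at most

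$$2^{1-j/2}B+\frac{2c_j\big(12(K+2)+j+6\big)}n\le C(j+1)2^{-j/2}B.$$

The result follows since $\sum_j(j+1)^22^{-j/2}<\infty$. □

*Proof of Theorem 3.* The lower bound is proved in Appendix B. For (2), we may assume $m\ge3$ and $D\le n$, since otherwise the square root is bounded below by a constant. Choose

$$K=\lceil\log_2(n/D)\rceil,\qquad\nu_0=\big\lfloor\big(K+\log_2(K+1)\big)/2\big\rfloor\le K.$$

Then $D/2<\theta\le D$, and $c$ is within a factor of two of $\sqrt{n\theta/(K+1)}$. Since $\Psi_c(w)\le D/(2c)$,

$$B\le C\sqrt{D\log(2m/D)/m}.$$

Let $A$ be a learner for $n$ examples whose expected excess risk is at most $\mu\ge0$ whenever the weights have mean at most one and second moment at most $D$. For $j<J$, set

$$\lambda_{j,l}=Qv_{j,l}+\sqrt{Qv_{j,l}^2/D}+2^{-j/2},\qquad i_{j,l}=\lceil\log_2\lambda_{j,l}\rceil.$$

For $j\ge J$, set both to zero. By (6) and Jensen's inequality, $\mathrm E\lambda_{j,l}\le5\cdot2^{-j/2}$.

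For $j<J$ we have $2^{-j/2}\le\lambda_{j,l}\le2n+1$. It follows that $|i_{j,l}|\le2\bar J$ and $|i_{j,l}|\le j+1+\lambda_{j,l}$, so Proposition 2 applies.

Given $S_1$ and $U$, the weight $2^{-i_{j,l}}v_{j,l}$ satisfies both moment constraints, and $S_2$ is an independent sample. The conditional mean of $\mathcal E_{v_{j,l}}(g_{j,l},h)$ is therefore at most $2^{i_{j,l}}\mu\le2\lambda_{j,l}\mu$. Summing over $j$ and $l$ gives

$$\mathrm E\,\mathcal E_w(\widehat g,h)\le C\mu+C\sqrt{D\log(2m/D)/m}. \tag{8}$$

By Lemma 2, we can choose $A$ with $\mu=10M(m,D)+3/n$. This proves (2). □

*Proof of Theorem 4.* The excess risk of a weighted empirical risk minimizer is at most twice the uniform deviation.

For (a), we may again assume $D\le n$. By Theorem 1, inequality (8) holds with $\mu=44\,\mathfrak R(\lfloor n/D\rfloor)$. Since $k\,\mathfrak R(k)$ is non-decreasing and $m_D\le10\lfloor n/D\rfloor$, we have $\mu\le C\,\mathfrak R(m_D)$.

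For (b), take $K=\lceil\log_2n\rceil$, so that $\theta\le1$, and take $i_{j,l}=0$. By Corollary 1, Lemma 1 and (7), the term $(j,l)$ in Proposition 2 has expectation at most

$$C\,\mathrm E\big[\Psi_{c_j}(v_{j,l})+c_jp/n\big]\le C2^{-j/2}(B+cp/n).$$

Hence

$$\mathrm E\,\mathcal E_w(\widehat g,h)\le C\big[\Psi_c(w)+1/c+c(p+\log m)/m\big].$$

This holds for each $c=n2^{-\nu_0}$ and, by rounding upward, for all $c\in[1,n]$. In that range, Jensen's inequality gives $\Psi_c(w)\ge\psi_c(1)=1/(2c)$, so the term $1/c$ can be absorbed.

The resulting bound is trivial outside that range: $\Psi_c(w)\ge1/2$ for $c<1$, and $c/m\ge1/5$ for $c>n$. Minimizing over $c$ and applying Lemma 1 proves (b). □

## 5 Alternative reweightings and imperfect rankings

Let $\mathcal U$ be the set of nonnegative, integrable, non-decreasing functions of the score. When $s=w$, it contains the capped, quantile-averaged and rescaled weights considered in [4]. The next result does not assume that the score ranks the true weights correctly.

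**Corollary 3.** *Suppose that $\{L_h\colon h\in H\}$ has pseudo-dimension at most $p\ge1$. For any score and any target $P=wQ$, the predictor of Theorem 4 satisfies*

$$\mathrm E\,R(\widehat g)-\inf_{h\in H}R(h)\le\inf_{u\in\mathcal U}\left\{Q|w-u|+C\sqrt{\frac{(p+\log m)\,Qu^2}m}\right\}.$$

*Proof.* For $u\in\mathcal U$, we have $\mathcal E_w(\widehat g,h)\le Q|w-u|+\mathcal E_u(\widehat g,h)$. If $Qu=0$, the last term vanishes. Otherwise apply Theorem 4(b) to $u/Qu$, multiply by $Qu$, and use $V(u,\gamma)\le\gamma\sqrt{Qu^2}$. □

The right-hand side is the bias-variance objective of [4], minimized over all monotone reweightings at once. The algorithm attains it without evaluating the objective, which would require $w$, and without selecting a cap or a number of quantiles. An error in the ranking costs only the $L_1$ distance from $w$ to a monotone function of the score.

## 6 Conclusion

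For every bounded supervised problem, the order of the importance weights is as useful as their values, up to a constant factor and an additive term independent of the hypothesis set. For classification, that term is exactly of order $\sqrt{D\log(2m/D)/m}$. The Rényi divergence governs the rate through the effective sample size $m/D$, yet for classes with uniform convergence the learner does not have to estimate it.

Our guarantees hold in expectation and use randomized predictors outside $H$. The example in the introduction shows that leaving $H$ is necessary. The reduction is polynomial but has not been optimized for practical use. The lower bound (3) concerns metric losses, and the additive term may be smaller for losses with curvature.

## A Aggregation with unbounded weights

The procedure is the multiple-rate algorithm of [8] for experts that report confidences, applied to capped weights and followed by averaging.

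*Proof of Lemma 4.* Let $\alpha_e=\min(v_e,c_e)/(2c_e)\in[0,1/2]$ and $W_{e,1}=\pi_e$. At round $t$, define a predictor $\widehat g_t$ that follows $g_e$ with probability proportional to $W_{e,t}\alpha_e$, evaluated at the given input. It predicts arbitrarily where all $\alpha_e$ vanish. On seeing $z_t$, set

$$\delta_{e,t}=\alpha_e(z_t)\big(L_{\widehat g_t}(z_t)-L_{g_e}(z_t)\big),\qquad W_{e,t+1}=W_{e,t}(1+\delta_{e,t}).$$

The definition of $\widehat g_t$ gives $\sum_eW_{e,t}\delta_{e,t}=0$. The total weight thus stays at most one, and $\pi_e\prod_t(1+\delta_{e,t})\le1$. Since $\log(1+\delta)\ge\delta-\delta^2$ for $|\delta|\le1/2$,

$$\sum_{t=1}^n\delta_{e,t}\le\log(1/\pi_e)+\sum_{t=1}^n\alpha_e(z_t)^2.$$

Let $\widehat g$ be the uniform mixture of the $\widehat g_t$. Each $z_t$ is independent of $\widehat g_t$. Taking expectations and multiplying by $2c_e/n$ gives

$$\mathrm E\,\mathcal E_{\min(v_e,c_e)}(\widehat g,g_e)\le\frac{2c_e\log(1/\pi_e)}n+\frac{Q\min(v_e,c_e)^2}{2c_e}.$$

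Removing the cap adds at most $Q(v_e-c_e)_+$. □

## B Lower bounds

We use Pinsker's inequality and the following fact. For $0\le\eta\le1/2$, the relative entropy between random signs of means $\eta$ and $-\eta$ is $\eta\log\frac{1+\eta}{1-\eta}\le4\eta^2$.

*Proof of Proposition 1.* If $Q(w>0)>d/m$, choose $c$ so that $u=\min(1,w/c)$ satisfies $Qu^2=d/m$. Lemma 1 then gives

$$V\big(w,\sqrt{d/m}\big)\le\Psi_c(w)+c\,Qu^2/2=Q(wu).$$

Otherwise let $u=1\{w>0\}$, so that $Qu^2\le d/m$ and $V\le1=Q(wu)$.

Let $x$ be uniform on $d$ shattered points and independent of $w$. For uniform signs $\sigma_1,\dots,\sigma_d$, let $y\in\{-1,1\}$ have conditional mean $\sigma_xu/2$. Relative to the hypothesis $h(x)=\sigma_x$, the excess risk is $\frac12Q[wu\,1\{\widehat g\ne\sigma_x\}]$.

Flipping one sign changes the law of the sample by relative entropy at most $(m/d)Qu^2\le1$, and hence by total variation at most $1/\sqrt2$. At every test input, the average probability that $\widehat g\ne\sigma_x$ is therefore at least $(1-1/\sqrt2)/2>1/7$. □

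*Proof of (3).* Since $M_{\rm rank}\ge M$, it suffices to prove that

$$M_{\rm rank}(m,D)\ge\frac{\Delta}{320}\sqrt{KD/m},\qquad K=\lfloor\log_{81}(m/D)\rfloor\ge1.$$

Let $\rho$ be the metric. Choose $h_+,h_-\in H$ and $x_0$ such that the predictions $y_\pm=h_\pm(x_0)$ satisfy $\rho(y_+,y_-)=\Delta$. Every example has $x=x_0$ and a score in $\{0,\dots,K\}$.

Let $\zeta,\sigma_1,\dots,\sigma_K$ be independent uniform signs. For $1\le k\le K$, set

$$q_k=\frac{9^{-K-k}}D,\qquad t_k=\sqrt{\frac D{16Kq_k}},\qquad\eta_k=\frac{\sigma_k}{10\sqrt{mq_k}},\qquad w_k=\frac{3+\zeta\sigma_k}2\,t_k.$$

Score $k$ has probability $q_k$ and weight $w_k$. Its label is $y_\pm$ with probability $(1\pm\eta_k)/2$. Since $mq_k\ge1$, we have $|\eta_k|\le1/10$. Score $0$ has the remaining probability, bias $\eta_0=0$, and the weight $w_0$ that makes $Qw=1$.

The positive scores have total probability at most $1/72$. They contribute at most $1/12$ to $Qw$ and at most $D/4$ to $Qw^2$. Thus $11/12\le w_0\le72/71$ and $Qw^2\le D$. Moreover, $t_1\ge9D/4$, $t_{k+1}=3t_k$ and $w_k\in\{t_k,2t_k\}$. The weight is therefore strictly increasing in the score in every instance, and any two instances have weights within a factor of two.

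For a prediction $a$, let $f(a)=(\rho(a,y_-)-\rho(a,y_+))/\Delta$. By the triangle inequality, $|f(a)|\le1$, and the expected loss of $a$ at score $k$ is at least $\frac\Delta2(1-\eta_kf(a))$. Equality holds for $a=y_\zeta$, where $f(a)=\zeta$.

Let $f_k$ be the mean of $f$ under the learner's predictor at score $k$. Score $0$ contributes a nonnegative amount to the excess risk, and $q_kt_k|\eta_k|=\frac1{40}\sqrt{D/(Km)}$. Hence

$$\mathcal E_w(\widehat g,h_\zeta)\ge\frac\Delta{80}\sqrt{\frac D{Km}}\ \sum_{k=1}^K\frac{3+\zeta\sigma_k}2\,\sigma_k(\zeta-f_k).$$

The sign $\zeta$ is independent of $(\sigma_k)$ and of everything the learner sees. The $k$th summand therefore has mean $\frac12(1-3\,\mathrm E[\sigma_kf_k])$.

Flipping $\sigma_k$ changes the law of the sample by relative entropy at most $4mq_k\eta_k^2=1/25$. Thus $\mathrm E[\sigma_kf_k]\le1/\sqrt{50}<1/6$, and each summand has mean at least $1/4$. The claim follows. □

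## C Bounds based on the learning curve

The upper bound combines stratification by weight [1] with rejection sampling [22].

*Proof of Theorem 2.* Write $N=m_D$ and $\varepsilon^*=\varepsilon^*(N)$.

*Upper bound.* Since $\varepsilon$ is non-increasing, $\varepsilon(k)\le\varepsilon^*\big(1+\sqrt{N/(k+1)}\big)$ for all $k$. Let stratum $0$ be $\{w\le D\}$, and let stratum $l\ge1$ be $\{2^{l-1}D<w\le2^lD\}$. Their $P$-masses $\lambda_l$ satisfy $\sum_l\lambda_l\le1$ and $\sum_l2^l\lambda_l\le3$.

Retain each example of stratum $l$ with probability $w/(2^lD)$. The number $T_l$ retained is binomial with parameters $m$ and $\lambda_l/(2^lD)$. Given $T_l$, these examples are independent draws from $P$ conditioned on the stratum. Train a near-minimax unweighted learner on them and use its predictor on that stratum.

Up to an arbitrarily small slack, the excess risk is at most $\sum_l\lambda_l\,\mathrm E\,\varepsilon(T_l)$. Since $\mathrm E[1/(T_l+1)]\le\min\{1,2^l/(N\lambda_l)\}$, this sum is at most

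$$\varepsilon^*\Big(1+\sum_{l\le\log_2N}\sqrt{2^l\lambda_l}+\sqrt N\sum_{l>\log_2N}\lambda_l\Big)\le\varepsilon^*\big(4+\sqrt{3\log_2(2N)}\big).$$

*Lower bound.* Fix $k<N$ and let $q=(k+1)/(6m)$. Given $k$ unweighted examples, simulate $m$ weighted ones. Each is a fresh example of weight $\sqrt{D/q}$ with probability $q$, and otherwise a fixed example of weight zero. These weights have mean $\sqrt{Dq}\le1$ and second moment $D$.

The simulation runs out of examples with probability at most $\binom m{k+1}q^{k+1}\le2^{-(k+1)}$. Hence

$$\varepsilon(k)\le M(m,D)/\sqrt{Dq}+2^{-(k+1)}.$$

Multiplying by $\sqrt{(k+1)/N}$ and using $m\le2ND$ gives $\varepsilon^*\le4M(m,D)+N^{-1/2}$.

*The logarithmic factor.* Let $X=\{1,2,\dots\}$, $Y=\{-1,1\}$ and $Y'=[-1,1]$. Let $L(a,x,y)=(a-y)^2/(4\sqrt x)$, and let $H$ contain all functions.

Without shift, predict the mean of the labels seen at $x$, or zero if there are none. With $T$ such labels, the excess loss at $x$ is at most $1/(2\sqrt x\,(T+1))$. Writing $p_x$ for the probability of $x$, we obtain

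$$\varepsilon(k)\le\sup_{(p_x)}\sum_x\frac{\min\{p_x,1/(k+1)\}}{2\sqrt x}\le\frac2{\sqrt{k+1}}.$$

Thus $\varepsilon^*\le2/\sqrt N$.

Now let $\ell=\sum_{x\le N}1/x$. Give each $x\le N$ probability $1/(2m)$, weight $\sqrt{mD/(x\ell)}$, and a fixed label chosen uniformly at random. Give the remaining mass to another input, with weight zero. Both moment constraints hold.

Each $x\le N$ is unseen with probability at least $1/2$, and the expected loss there is then at least $1/(4\sqrt x)$. Some hypothesis has zero loss. Therefore $M(m,D)\ge\frac1{16}\sqrt{D\ell/m}$, which is of order $\sqrt{\log(2N)/N}$. □
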